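# Optimal Bounds from a Limited Number of Projections in Karmarkar's Linear Programming Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todd improved the lower bound in Karmarkar's projective algorithm by making fuller use of the two projections that an iteration computes. We ask how good a bound can be obtained from $r$ projections at the same iterate, when the $m\times n$ constraint matrix is accessible only through these projections and other computation is not counted. For Karmarkar's normalization and $5\le r\le\min\{m-2,(n-m-4)/5\}$, the best deterministic guarantee is that the optimality gap is overestimated by a factor $1+\Theta(n/r^2)$. For an arbitrary normalization we determine the answer in the same range, up to constant factors in $r$ and in the error. If $r\le\min\{m,n-m\}/100$, randomization gains no more than such factors.

## 1. Introduction

We determine how much can be learned about the optimal value of a linear programming problem from a given number of projections at one iterate of Karmarkar's algorithm [4].

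We work in the setting of Todd [12]. After the current iterate has been scaled to $e$, the vector of ones, the problem and its dual are

$$
(P)\quad \min\{c^Tx:\ Ax=0,\ g^Tx=1,\ x\ge0\},\qquad\quad
(D)\quad \max\{z:\ A^Ty+gz\le c\}.
$$

Here $A$ is $m\times n$ of rank $m$, $Ae=0$, $g\ge0$ and $g^Te=1$. Karmarkar's own normalization is $g=e/n$, while a problem in standard form has $g=e_n$, the last unit vector. We number the variables so that $g_1\le\dots\le g_n$. We assume that $(P)$ has an optimal solution, denote its value by $z_*$, and write $\gamma_*=c^Te-z_*$ for the true gap.

Let $u_q$ be the orthogonal projection of $u$ onto the null space of $A$. The usual lower bound, which goes back to Todd and Burrell [13], is found from $c_q$ and $g_q$ by a ratio test. Todd [12] extracts a better one from the same two vectors by solving a linear programming problem in two variables. Once $AA^T$ has been factored, however, further projections are comparatively cheap. How much better can the bound become if we compute $r$ of them?

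An *$r$-procedure* is given $m$, $c$ and $g$. It may request $u_q$ for up to $r$ vectors $u$, each chosen after seeing the earlier answers, and it has no other access to $A$. It then returns a number $z$. We say that its *error* is at most $\eta$ if

$$
0\le z_*-z\le\eta\,\gamma_* \tag{1}
$$

for every problem $(P)$ with the given $m$, $n$ and $g$. Thus $z$ is a valid bound, and $c^Te-z$ exceeds the true gap by a factor of at most $1+\eta$. Let $\eta(r)$ be the infimum of the errors of deterministic $r$-procedures, and put

$$
\phi(k)=\frac1{k^2g_k}\qquad(\phi(k)=\infty\text{ if }g_k=0).
$$

Our main result is that, for every $g$,

$$
\tfrac18\,\phi(3r+2)\ \le\ \eta(r)\ \le\ 3\,\phi(\lfloor r/5\rfloor)
\qquad\text{if }\ 5\le r\le\min\Big\{m-2,\ \frac{n-m-4}{5}\Big\}. \tag{2}
$$

In particular, $\eta(r)=\Theta(n/r^2)$ in this range when $g=e/n$. The iterate need not be near the central path, and no previous bound is needed. Some upper limit on $r$ is unavoidable, since $\eta(r)=0$ once $r\ge\min\{m,n-m-1\}$.

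To compare (2) with earlier work, take $g=e/n$. The bounds of [12, 13] then have error of order $n$; see Anstreicher [1] for a sharp analysis of a single step. For larger $r$ one can regard $(D)$ as a matrix game between a simplex and a ball, the ball being Todd's containing ellipsoid. Given $\gamma_*$ to within a constant factor, Nesterov's smoothing method [10] then has error $O(n\sqrt{\ln n}/r)$. The method of I. Karmarkar, O'Carroll and Sidford [3] has error $n/r^{3/2}$ up to logarithmic factors. Kornowski and Shamir [6] proved that the exponent $3/2$ is optimal for deterministic methods on general games, and Wu and Fang [14] give lower bounds for randomized ones. According to (2), the correct exponent for our problem is $2$, and no logarithms are needed.

A recent preprint [15] follows the central path in logarithmically many long steps, each of which solves a fixed-point problem. Its concern is arithmetic running time, about which we make no claim. Our procedure solves auxiliary convex programs exactly, and we count only its projections.

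Section 2 gives the procedure. Section 3 proves the left-hand inequality in (2) and a version of it for randomized procedures. Section 4 treats special normalizations, iterates on the central path, and the consequences for the dual ellipsoids of [12].

## 2. A Bound from $r$ Projections

At any stage, let $V$ be the span of $e$ and of all vectors $u$ and $u_q$ for which $u$ has been projected. Then $V=V_0\oplus V_1$, where $V_0$ lies in the null space of $A$, $V_1$ lies in its row space, and both are known. Every feasible solution of

$$
(D_V)\qquad \max\{z:\ w+gz\le c,\ w\in V_1\}
$$

yields a feasible solution of $(D)$. After $r$ projections this linear programming problem has at most $r+1$ variables. Todd's problem arises by projecting $c$ and $g$ and confining $w$ to a line in $V_1$. What remains is to decide which further vectors to project.

Fix an integer $k\le n$ with $g_k>0$, and set

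$$
\theta=2/k,\qquad \beta=\max\{1/k^2,\ g_k\},\qquad \bar c=c-(c^Te)g .
$$

We begin by projecting $c$, $g$ and $e_1,\dots,e_{k-1}$. If $\bar c_q=0$, the objective function is constant on the feasible region, and we return $c^Te$.

Suppose that $\bar c_q\ne0$, and let $(y_*,z_*)$ be optimal in $(D)$. Its slack $\bar c+\gamma_*g-A^Ty_*$ is nonnegative, with components summing to $\gamma_*$. If $\gamma_*$ were zero, the slack would vanish, and so would $\bar c_q$. Hence $\gamma_*>0$, and with $\tau_*=1/\gamma_*$ we have

$$
s_*:=g+\tau_*\bar c-\tau_*A^Ty_*\ge0,\qquad e^Ts_*=1. \tag{3}
$$

We look for a vector like $s_*$, treating the known part of the row space exactly and penalizing the use of unknown directions:

$$
\begin{aligned}
\min\quad&\tfrac12\|h\|^2-\beta\ln\tau\\
&g+\tau\bar c-w+h\ge0,\\
&\tau>0,\quad w\in V_1,\quad h\in V^\perp .
\end{aligned} \tag{4}
$$

Solving (4) requires no projections. (The learned part of a matrix is also treated exactly in [3], within a different method.)

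**Lemma 2.1.** Problem (4) has an optimal solution $(\tau,w,h)$. If $\sigma=\tau_*/\tau$ and $x_*$ is optimal in $(P)$, then

$$
\|h\|^2\le h^Ts_*+\beta(1-\sigma),\qquad\quad 1-\sigma\le\min\{1,\ h^Tx_*\}. \tag{5}
$$

*Proof.* Write $\tau_*A^Ty_*=w_*-h_*$ with $w_*\in V$ and $h_*\in V^\perp$. Then $w_*$ is orthogonal to $V_0$, so it lies in $V_1$, and $(\tau_*,w_*,h_*)$ is feasible by (3).

For any feasible point, $s=g+\tau\bar c-w+h$ satisfies $s\ge0$ and $e^Ts=1$. The affine map $(\tau,w,h)\mapsto s$ is one-to-one because $\bar c\in V\setminus V_1$. The feasible region is therefore bounded. Since the objective tends to infinity as $\tau\to0$, the minimum is attained.

At the minimizer, the derivative in the direction of $(\tau_*,w_*,h_*)$ is nonnegative:

$$
h^T(h_*-h)-\beta(\sigma-1)\ge0 .
$$

As $s_*-h_*\in V$, we have $h^Th_*=h^Ts_*$, which gives the first inequality.

Next, $0\le s^Tx_*=1-\tau\gamma_*+h^Tx_*$. Hence $1-\sigma\le 1/\sigma-1\le h^Tx_*$. Finally $1-\sigma\le1$ because $\sigma>0$. ∎

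We shall average several solutions of (4), keeping every component of the accumulated $h$ small. Start with $v=0$ and $\Lambda=0$, and for $t=1,2,\dots$ do the following:

(i) find an optimal solution $(\tau_t,w_t,h_t)$ of (4) for the current $V$;

(ii) find the largest $\lambda_t\in[0,\min\{1,2k-\Lambda\}]$ with $v+\lambda_th_t\le\theta e$, and replace $v$ by $v+\lambda_th_t$ and $\Lambda$ by $\Lambda+\lambda_t$;

(iii) if $\Lambda=2k$, stop; otherwise project $h_t$, and project each $e_j\notin V$ for which $v_j=\theta$.

Step (iii) makes the vectors $h_t$ mutually orthogonal. It also ensures that a component of $v$ never changes after it reaches $\theta$, much as in the walk of Lovett and Meka [7]. The first $k-1$ components of $v$ remain zero. Since $g_j\ge g_k$ for $j\ge k$, we always have

$$
v\le\theta e,\qquad v\le(\theta/g_k)\,g . \tag{6}
$$

**Lemma 2.2.** The procedure stops after at most $5k$ projections in all.

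*Proof.* By (6), $v^Ts_*\le\theta$ and $v^Tx_*\le\theta/g_k$. After any number of steps, the second inequality in (5) thus gives

$$
\sum_t\lambda_t(1-\sigma_t)\le\min\{2k,\ \theta/g_k\}=\theta/\beta ,
$$

where $\sigma_t=\tau_*/\tau_t$. Using orthogonality, $\lambda_t\le1$, and the first inequality in (5), we obtain

$$
\|v\|^2=\sum_t\lambda_t^2\|h_t\|^2\le\sum_t\lambda_t\|h_t\|^2
\le\theta+\beta\sum_t\lambda_t(1-\sigma_t)\le2\theta . \tag{7}
$$

Hence at most $2/\theta=k$ components of $v$ ever reach $\theta$.

Consider the steps at which the procedure does not stop. At most $2k-1$ of them have $\lambda_t=1$. In each of the others the ratio test is blocked by an index $j$ at which $h_t$ is positive. Then $e_j\notin V$, so a new component has reached $\theta$, and there are at most $k$ such steps.

We therefore project $k+1$ initial vectors, at most $3k-1$ vectors $h_t$, and at most $k$ further unit vectors. ∎

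On termination, let $\bar\tau$ and $\bar w$ be the averages of the $\tau_t$ and $w_t$ with weights $\lambda_t/(2k)$. By (6), $v/(2k)\le\phi(k)g$. Averaging the constraints of (4) therefore gives

$$
(1+\phi(k))\,g+\bar\tau\bar c-\bar w\ge0 .
$$

Consequently $\bar w/\bar\tau$ and

$$
z=c^Te-(1+\phi(k))/\bar\tau \tag{8}
$$

are feasible in $(D_V)$.

Since the left-hand side of (7) is nonnegative, we also have $\sum_t\lambda_t(\sigma_t-1)\le\theta/\beta$. By the convexity of $1/\tau$,

$$
\frac{\tau_*}{\bar\tau}\le\sum_t\frac{\lambda_t}{2k}\,\sigma_t\le1+\frac1{k^2\beta}=1+\min\{1,\phi(k)\}.
$$

It follows that

$$
\frac{c^Te-z}{\gamma_*}\le(1+\phi(k))\,(1+\min\{1,\phi(k)\})\le1+3\phi(k).
$$

We have proved:

**Theorem 2.3.** If $g_k>0$, the procedure above uses at most $5k$ projections and returns a bound with error at most $3\phi(k)$. The optimal value of the final problem $(D_V)$ is a valid bound that is at least as good.

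With enough projections the error disappears altogether.

**Lemma 2.4.** If $r\ge\min\{m,n-m-1\}$, then $\eta(r)=0$.

*Proof.* Start with $V$ spanned by $e$. Relax $Ax=0$ in $(P)$ to $x\perp V_1$. Project an optimal solution $x$ of the relaxation, or an improving ray $x$ if it is unbounded. If $x_q=x$, then $x$ cannot be a ray, since $z_*$ is finite, so $x$ solves $(P)$. Otherwise $x-x_q$ is a nonzero vector of the row space orthogonal to $V_1$, and $\dim V_1$ increases. After $m$ increases the relaxation is $(P)$ itself.

Alternatively, maximize $z$ subject to $w+gz\le c$ and $w\perp V_0$, and project an optimal $w$. (The maximum is finite because $e\in V_0$.) If $w_q=0$, we have solved $(D)$. Otherwise $\dim V_0$ increases, and after $n-m-1$ increases $V_0$ is the whole null space. ∎

## 3. Limits on the Improvement

We construct problems that look alike to an $r$-procedure but have different optimal values. Let $I_1=\{1,\dots,N\}$, and let $I_2$ and, when needed, $I_3$ be the next blocks of $N$ indices. The value of $N$ will be specified below. We write $e_I$ for the indicator vector of $I$, and call an index *spare* if it is less than $n-1$ and in none of the blocks used.

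Fix $0<\epsilon\le1$. All our matrices contain the *fixed rows*

$$
\epsilon e+e_{n-1}-(1+\epsilon n)e_n\qquad\text{and}\qquad e_j-e_{n-1}, \tag{9}
$$

with as many spare indices $j$ as are needed to bring the rank to $m$. These rows are linearly independent and orthogonal to $e$. They are also orthogonal to every vector that is supported on the blocks and orthogonal to $e$. The first of them forces $\epsilon e^Tx\le(1+\epsilon n)/g_n$, so the feasible regions are bounded, as is assumed in [12].

Let $c^Te=1$. We call $(A,c)$ *safe* if $c^Tx\ge0$ whenever $Ax=0$ and $x\ge0$. We call it *$\delta$-unsafe* if there is an $x\ge0$ with

$$
Ax=0,\qquad c^Tx=-\delta,\qquad e^Tx\le2,\qquad 0<g^Tx\le g_N+\epsilon. \tag{10}
$$

When $c$ and the rows other than (9) are supported on the blocks, it is enough to find $p\ge0$ that is supported on $I_1$, is orthogonal to those other rows, and has $e^Tp=1$ and $c^Tp=-\delta$. Indeed, $x=p+\epsilon e_n/(1+\epsilon(n-1))$ then satisfies (10).

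A safe problem has $z_*\ge0$ and $\gamma_*\le1$. In an unsafe one, $x/g^Tx$ is feasible. Hence any $z$ satisfying (1) has

$$
z\ge-\eta\ \text{ in the safe case},\qquad z\le-\frac{\delta}{g_N+\epsilon}\ \text{ in the $\delta$-unsafe case}. \tag{11}
$$

Our first construction reveals a chain of orthogonal vectors one link at a time, in the manner of Nemirovsky [9] and of [6]. Here the answers must be exact projections, and the chain must fit into $O(r)$ coordinates with its sum bounded below.

**Lemma 3.1.** Let $1\le r\le m-2$, $n\ge m+5r+4$, $N=3r+2$ and $\delta=1/(8N^2)$. For every deterministic $r$-procedure there are a safe problem and a $\delta$-unsafe problem, with the same $c$, on which it receives the same answers.

*Proof.* Choose unit vectors $a_0$ and $b_0$ orthogonal to $e$ and supported on $I_1$ and $I_2$ respectively. Set

$$
d=(a_0-b_0)/2,\qquad c=(2e_{I_2}-d)/(2N).
$$

We may assume that the procedure makes exactly $r$ requests $u_1,\dots,u_r$.

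On receiving $u_t$, choose a unit vector $a_t$ supported on $I_1$ that is orthogonal to $e$, to $a_0,\dots,a_{t-1}$ and to $u_1,\dots,u_t$. We also require it to vanish wherever $a_0+\dots+a_{t-1}$ has a component at most $-1$. That sum has squared norm $t$, so there are at most $t$ such components. In all we impose at most $3t+1<N$ homogeneous linear conditions, so $a_t$ exists. Choose $b_t$ on $I_2$ in the same way, and put

$$
f_t=(a_{t-1}+b_{t-1}-a_t+b_t)/2 .
$$

Answer the request by projecting $u_t$ onto the orthogonal complement of $f_1,\dots,f_t$ and the fixed rows.

The $f_t$ are orthonormal, and $f_i\perp u_t$ for $i>t$. Let $a=a_0+\dots+a_r$ and $b=b_0+\dots+b_r$. A component of a partial sum changes only while it exceeds $-1$, and then by at most $1$. Thus all components of $a$ and $b$ are at least $-2$.

Both matrices have the rows $f_1,\dots,f_r$, the fixed rows, and one last row. This uses $m-r-2$ of the $n-6r-6$ spare indices. In the first matrix the last row is $a_r+b_r$. In the second it is a nonzero vector supported on $I_2$ and orthogonal to $e$, $b_0,\dots,b_r$ and $u_1,\dots,u_r$, which exists because $2r+2<N$. In either case the last row is orthogonal to all the other rows and to all the requests. Our answers are therefore correct for both matrices.

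The row space of the first matrix contains

$$
f_1+\dots+f_r+(a_r+b_r)/2=b+d .
$$

Since $2Nc+(b+d)=2e_{I_2}+b\ge0$, the first problem is safe.

For the second, take $p=(2e_{I_1}+a)/(2N)\ge0$. It is orthogonal to each $f_t$ and to the last row. Also $e^Tp=1$ and $c^Tp=-d^Ta/(4N^2)=-\delta$. ∎

The procedure returns the same $z$ on the two problems. Applying (11) and letting $\epsilon$ tend to zero, we obtain:

**Theorem 3.2.** If $1\le r\le m-2$ and $n\ge m+5r+4$, then $\eta(r)\ge\phi(3r+2)/8$. This remains true if only problems with bounded feasible regions are considered.

Theorems 2.3 and 3.2 together give (2).

The chain above is built in response to the requests, so it says nothing about randomized procedures. For these we hide instead the dimension of a random subspace. The use of rotational invariance against adaptive requests follows Sun, Woodruff, Yang and Zhang [11] and Braverman, Hazan, Simchowitz and Woodworth [2].

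We need Kashin's theorem [5]: there is an absolute constant $\kappa>0$ such that, for every even $N$, some subspace of $R^N$ of dimension $N/2$ satisfies $\|u\|_1\ge\kappa\sqrt N\|u\|$ throughout. We use it in its dual form, as in [8].

Let $N=2\ell+2$, and let $K$ be an $\ell$-dimensional subspace of Kashin's subspace that is orthogonal to $e$. Let $K'$ be the orthogonal complement of $K$ and $e$ in $R^N$, which has dimension $\ell+1$. For $u\in K$, the Hahn–Banach theorem gives a vector $u'$ with $u'-u\perp K$ and $\|u'\|_\infty\le\|u\|/(\kappa\sqrt N)$. Subtracting its mean from each component, we obtain $\hat u$ with

$$
\hat u-u\in K',\qquad \|\hat u\|_\infty\le\alpha:=20/\kappa\quad\text{whenever }\|u\|\le10\sqrt N. \tag{12}
$$

**Lemma 3.3.** Let $r\ge1$, $100r\le m\le n-100r$, $N=60r+2$ and $\delta=(\alpha N)^{-2}$. There are a vector $c$ and two distributions for $A$ such that:

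(a) under the first, $(A,c)$ is safe with probability at least $0.9$;

(b) under the second, $(A,c)$ is $\delta$-unsafe with probability at least $0.9$;

(c) for any randomized $r$-procedure, the two distributions of its output are at total variation distance less than $0.2$.

*Proof.* Here $\ell=30r$. Let $K_i$ and $K_i'$ be the copies of $K$ and $K'$ supported on $I_i$, for $i=1,2$. Put $H=K_1\oplus K_2$, and let $H'$ be a $2\ell$-dimensional subspace supported on $I_3$ and orthogonal to $e$.

Choose subspaces $F\subset H$ and $F'\subset H'$ independently and uniformly at random. Their dimensions are $(\ell,\ell)$ in the first distribution and $(\ell-1,\ell+1)$ in the second. The row space of $A$ is the orthogonal sum of $F$, $F'$, $K_2'$ and the span of the fixed rows. This uses $m-3\ell-2\ge0$ of the $n-6\ell-8$ spare indices. Fix a unit vector $d\in K_1$, and let

$$
c=(\alpha e_{I_2}-d)/(\alpha N).
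$$

We use the following fact twice. If $\xi$ is a uniformly distributed unit vector in a subspace that contains $d$ and has dimension between $3$ and $N$, then the density of $d^T\xi$ is at most $\sqrt{N/(2\pi)}$. Hence $|d^T\xi|\ge1/(10\sqrt N)$ with probability at least $0.9$.

(a) Almost surely $F$ meets the $(\ell+1)$-dimensional span of $d$ and $K_2$ in a line. By rotational invariance this line is uniformly distributed in that span. With probability at least $0.9$, therefore, $F$ contains a vector $d+b$ with $b\in K_2$ and $\|b\|\le10\sqrt N$. By (12), $d+\hat b$ is then in the row space, and

$$
\alpha Nc+(d+\hat b)=\alpha e_{I_2}+\hat b\ge0 .
$$

(b) Now the orthogonal complement of $F$ in $H$ has dimension $\ell+1$, and it almost surely meets $K_1$ in a uniformly distributed line. With probability at least $0.9$ there is thus an $a\in K_1$ with $a\perp F$, $d^Ta=1$ and $\|a\|\le10\sqrt N$. By (12), $p=(\alpha e_{I_1}+\hat a)/(\alpha N)$ is nonnegative and orthogonal to $F$, $F'$ and $K_2'$. It has $e^Tp=1$ and $c^Tp=-\delta$.

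(c) By conditioning on its random choices, we may take the procedure to be deterministic. Each request can be answered from one projection onto $F$ and one onto $F'$, and we reveal both.

Consider $F$, of dimension $f$. Let $U_t\subset H$ be spanned by the first $t$ vectors submitted for it and their projections. The projection onto $F$ is already known on $U_t$ and on $H^\perp$. We may therefore assume that the next vector $u$ is a unit vector in $H\cap U_t^\perp$.

We claim that, almost surely, $\dim U_t=2t$ and $\dim(F\cap U_t)=t$, and that, given the history, $F\cap U_t^\perp$ is a uniformly distributed $(f-t)$-dimensional subspace of $H\cap U_t^\perp$. Suppose that this holds for $t$. Then the next answer has the form

$$
\zeta u+\sqrt{\zeta(1-\zeta)}\,u',\qquad \zeta\sim\text{Beta}\Big(\frac{f-t}2,\ \frac{2\ell-f-t}2\Big),
$$

where $u'$ is independent of $\zeta$ and uniform among the unit vectors of $H$ orthogonal to $U_t$ and $u$. The plane spanned by $u$ and $u'$ contains one line in $F$ and one orthogonal to $F$. The conditional law of $F$ is invariant under all orthogonal maps of $H$ that fix $U_{t+1}$ pointwise. This proves the claim for $t+1$. The same argument applies to $F'$, and the two subspaces remain conditionally independent.

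Given the history, then, the two distributions of an answer differ only in the law of $\zeta$. With $\nu=(\ell-t)/2$, this law is $\text{Beta}(\nu,\nu)$ in the first case and $\text{Beta}(\nu\mp\frac12,\nu\pm\frac12)$ in the second. Under the first law $\ln(\zeta/(1-\zeta))$ has mean zero. The Kullback–Leibler divergence of the first from the second is therefore

$$
\ln\frac{\Gamma(\nu-\frac12)\Gamma(\nu+\frac12)}{\Gamma(\nu)^2}
\le\frac12\ln\frac{\nu}{\nu-1}\le\frac1{\ell-t-2}\le\frac1{28r},
$$

by the log-convexity of $\Gamma$ and $t\le r-1$. By the chain rule, the divergence for all $2r$ answers is at most $1/14$. Pinsker's inequality bounds the total variation distance by $\sqrt{1/28}<0.2$. ∎

Suppose that a randomized procedure satisfies (1) with probability at least $2/3$ on each problem, and that $\eta<\delta/(g_N+\epsilon)$. By (11), the event $z\ge-\eta$ has probability at least $0.6$ under the first distribution and at most $0.4$ under the second. This contradicts (c). Since $\epsilon$ is arbitrary, we have:

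**Theorem 3.4.** Let $r\ge1$ and $100r\le m\le n-100r$. If a randomized $r$-procedure satisfies (1) with probability at least $2/3$ on every problem with a bounded feasible region, then $\eta\ge\phi(60r+2)/\alpha^2$, where $\alpha$ is the absolute constant in (12).

## 4. Special Cases and Dual Ellipsoids

Todd singles out two normalizations of the unscaled problem. If its variables sum to one, then $g$ is the current iterate. By (2), the attainable error is then governed by the component of the iterate whose rank from the bottom is of order $r$.

If the problem is in standard form, then $g=e_n$, and $\eta(r)=\infty$ throughout the range of Theorem 3.2. No rule can then guarantee a finite error from so few projections without some further information.

A strictly feasible dual solution is one such piece of information, since its slack can take over the role of $g$.

**Corollary 4.1.** Suppose that we are also given $z_0$ and a vector $s=c-z_0g-A^Ty_0>0$. Let $1\le k\le n$, and let $s_{(k)}$ be the $k$th smallest component of $s$. Then $5k$ projections suffice to find $z$ satisfying (1) with $\eta=3e^Ts/(k^2s_{(k)})$.

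*Proof.* Let $\gamma_0=e^Ts=c^Te-z_0$. Since $s^Tx=(c-z_0g)^Tx$ when $Ax=0$,

$$
M:=\max\{g^Tx:\ Ax=0,\ (s/\gamma_0)^Tx=1,\ x\ge0\}=\frac{\gamma_0}{z_*-z_0}.
$$

Apply Theorem 2.3 to this problem, with cost vector $-g$ and normalization $s/\gamma_0$. We obtain $\hat M\ge M$ with $\hat M-1\le(1+\eta)(M-1)$. Then $z=z_0+\gamma_0/\hat M\le z_*$, and

$$
c^Te-z=\gamma_0\frac{\hat M-1}{\hat M}\le(1+\eta)\,\gamma_0\frac{M-1}{M}=(1+\eta)\gamma_* .\qquad∎
$$

On the central path $s$ is a multiple of $e$, so the error is at most $3n/k^2$ whatever $g$ is. Thus $O(\sqrt n)$ projections give any fixed relative error. One might hope that centrality would allow a smaller order, but it does not.

**Theorem 4.2.** There is an absolute constant $C$ with the following property. Let $g=e_n$ and $c=e$, so that $x=e$ and $(y,z)=(0,0)$ are on the central path, with duality gap $n$. If $r\ge1$ and $300r\le m\le n-300r$, then no randomized $r$-procedure returns, with probability at least $2/3$ for every $A$, a number $z$ with

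$$
0\le z_*-z\le n-Cr\sqrt n .
$$

*Proof.* Take $(\tilde A,\tilde c)$ from Lemma 3.3, with $m-1$, $n-1$ and $r+1$ in place of $m$, $n$ and $r$, and with any normalization. Then $1/\delta\le(122\alpha r)^2$. Let $\mu=r/\sqrt n$, and put

$$
f=\frac{1+\mu}{n-1}\,e-\mu\tilde c,\qquad
A=\begin{bmatrix}\tilde A&0\\ f^T&-1\end{bmatrix}.
$$

Then $Ae=0$. Once the last row has been projected onto the null space of the others, each projection for $A$ costs one for $\tilde A$. Hence $r+1$ projections for $\tilde A$ simulate the procedure.

Problem $(P)$ is now to minimize $1+e^T\tilde x$ subject to $\tilde A\tilde x=0$, $f^T\tilde x=1$ and $\tilde x\ge0$. If $(\tilde A,\tilde c)$ is safe, every feasible $\tilde x$ has $e^T\tilde x\ge(n-1)/(1+\mu)$, so

$$
z_*\ge n-r\sqrt n .
$$

If it is $\delta$-unsafe, the vector $x$ in (10) has $f^Tx\ge\mu\delta$, and $x/f^Tx$ is feasible. Then

$$
z_*\le1+\frac2{\mu\delta}\le C'r\sqrt n,\qquad C'=1+2(122\alpha)^2 .
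$$

Take $C=C'+2$. A procedure as described would return $z>C'r\sqrt n$ with probability at least $0.6$ under the first distribution and at most $0.4$ under the second. This contradicts Lemma 3.3(c). ∎

Every feasible point has objective value at least $z_*$, so the theorem limits primal and dual progress together. In particular, if $\min\{m,n-m\}\ge\sqrt n$, halving the duality gap from a central pair takes $\Omega(\sqrt n)$ projections in the worst case. This concerns projections in one fixed scaling, and it does not apply to methods that rescale between projections.

We turn finally to the ellipsoids. Let $z\le z_*$ and $\gamma=c^Te-z$. Todd [12, Section 3] shows that every dual optimal $y$ lies in

$$
E(z)=\{y:\ \|A^T(y-y(z))\|\le R(z)\},
$$

where $y(z)=(AA^T)^{-1}A(c-zg)$ and $R(z)^2=\gamma^2-\|(c-zg)_q\|^2$. With the bound of Theorem 2.3 we have $R(z)\le(1+3\phi(k))\gamma_*$, so the size of the ellipsoid is controlled by the true gap.

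Conversely, let $g=e/n$. Then $Ag=0$, so all the ellipsoids have the same center. Moreover

$$
R(z)^2=(1-1/n)\gamma^2-\|c_q-(c^Te/n)e\|^2 ,
$$

so that $\gamma\ge(1+\eta)\gamma_*$ implies $R(z)\ge(1+\eta)R(z_*)$. Theorem 3.2 now gives:

**Corollary 4.3.** Let $g=e/n$, $1\le r\le m-2$, $n\ge m+5r+4$ and $0\le\eta<n/(8(3r+2)^2)$. For every deterministic $r$-procedure that always returns a valid bound $z$, there is a problem on which $E(z)$ contains $E(z_*)$ enlarged about its center by the factor $1+\eta$.
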